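# How often are Lasserre's relaxations weakly infeasible? A sharp threshold for random sparse bilinear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waki observed that a polynomial optimization problem with a compact feasible region can have Lasserre relaxations that are weakly infeasible at every order. This note asks how often that happens. We minimize $-x_1-\dots-x_n$ subject to $m$ random bilinear inequalities. Each involves $k$ random variables and has constant term 1 and Gaussian coefficients, where $k$ is fixed and $n\to\infty$. With high probability the feasible region is compact and full-dimensional once $m\ge Cn\log n$. Nevertheless, all relaxations stay weakly infeasible up to a sharp threshold, beyond which the quadratic module is Archimedean and the hierarchy converges. The threshold is $\sqrt{2n^3\log n}$ for $k=2$ and $2\alpha_{k-1}n^2/k$ for $k\ge3$, where $\alpha_s$ is the load threshold of cuckoo hashing. For multilinear constraints of degree $d\ge3$ we find the sharp threshold, of order $n^d$, when $k>d$ and $(k-d)(k-d+1)\ge d$. We also characterize the Archimedean property for bilinear constraints of the above form with arbitrary sets of variables and generic coefficients.

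**Key words:** Semidefinite programming, weak infeasibility, Archimedean quadratic module, sharp threshold.

## 1. Introduction

An infeasible semidefinite program (SDP) is *weakly infeasible* if positive semidefinite matrices can satisfy its equations to any prescribed accuracy. Solvers often mistake such programs for feasible ones. Waki [15] showed that they arise from Lasserre's relaxations [8] of very simple polynomial optimization problems (POPs). Every relaxation of

$$\inf\{-x-y\mid x-0.5\ge0,\ y-0.5\ge0,\ 0.5-xy\ge0\}\tag{1}$$

is weakly infeasible, although the feasible region is compact and full-dimensional. This is possible because the quadratic module of (1) is not Archimedean. The constraints come from an example of Jacobi and Prestel [6], [11, Example 6.3.1]. Waki remarks that weak infeasibility is rarely met outside artificial examples. Is (1) an artificial example, or is it a typical sparse bilinear program?

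This note shows that the behavior of (1) is typical in a natural random model, and finds where it stops. We draw $m$ bilinear constraints in $n$ variables, each on $k$ random variables, with constant term 1 and Gaussian coefficients. For $k=3$ and fixed $\epsilon>0$, the following holds with probability tending to 1.

| Number of constraints | Feasible region | Lasserre's relaxations |
|---|---|---|
| $Cn\log n\le m\le(1-\epsilon)n^2/3$ | compact, full-dimensional | weakly infeasible at every order |
| $m\ge(1+\epsilon)n^2/3$ | compact, full-dimensional | converge to the optimal value |

Theorem 4.1 gives the threshold for every fixed $k\ge2$, and for constraints of degree $d\ge3$ when $k>d$ and $(k-d)(k-d+1)\ge d$. The main work lies in two deterministic criteria, Theorems 3.1 and 3.4. They replace a question about sums of squares of unbounded degree by sign conditions and systems of linear inequalities.

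The closest earlier result is the criterion of Jacobi and Prestel [6], which expresses the Archimedean property through quadratic forms over valued fields. Wagner [14] proved that the property is decidable. The compact non-Archimedean examples known to us, such as those in [1, 6, 15], are constructed by hand. Liu and Pataki [9] and Pataki and Touzov [10] generate weakly infeasible SDPs by planting an echelon structure in the data; no such structure is planted here. Lower bounds for random polynomial systems, such as [5], bound the order that a relaxation needs, whereas below our threshold no order is enough. We know of no earlier threshold result for the Archimedean property.

Section 2 collects known facts. Section 3 proves the deterministic criteria, and Section 4 proves the threshold. Section 5 discusses test problems and the cases left open.

### 1.1. Notation and symbols.

Let $[n]=\{1,\dots,n\}$, and let $\#A$ be the size of a finite set $A$. For $A\subseteq[n]$ put $x^A=\prod_{i\in A}x_i$ and $\partial_A=\prod_{i\in A}\partial/\partial x_i$. The *support* of $u\in\mathbb R^n$ is $\{i\mid u_i\ne0\}$. The set of sums of squares in $\mathbb R[x]$ is $\Sigma$. Families may have repeated members. We write SDR for a system of distinct representatives of a family of sets, and w.h.p. for "with probability tending to 1 as $n\to\infty$". Logarithms are natural. Implied constants may depend on fixed parameters, but not on $n$.

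## 2. Preliminaries

Fix $d\ge2$ and sets $E_1,\dots,E_m\subseteq[n]$ with $\#E_j\ge d$. We consider the polynomials

$$f_j(x)=1+\sum_{B\subseteq E_j,\ 1\le\#B\le d}c_{j,B}\,x^B,\qquad\text{all }c_{j,B}\ne0,\tag{2}$$

and write $\tilde f_j$ for the homogeneous part of degree $d$. The bilinear case is $d=2$. Our POP is

$$f^*:=\inf\{f(x):=-x_1-\dots-x_n\mid f_1(x),\dots,f_m(x)\ge0\}.\tag{3}$$

The origin is an interior point of its feasible region $K$. The *quadratic module* $M=\Sigma+\Sigma f_1+\dots+\Sigma f_m$ is *Archimedean* if $N-\sum_ix_i^2\in M$ for some $N$. For $r\ge\lceil d/2\rceil$, Lasserre's relaxation of order $r$ is the SDP

$$\rho_r^*:=\sup\Big\{\rho\ \Big|\ f-\rho=\sigma_0+\sum_j\sigma_jf_j,\ \ \sigma_0,\sigma_j\in\Sigma,\ \ \deg\sigma_0,\deg(\sigma_jf_j)\le2r\Big\}.\tag{4}$$

**Theorem 2.1.** (i) (Waki [15, Corollary 3.3]) *If $f-\rho\notin M$ for all $\rho\in\mathbb R$, then (4) is weakly infeasible for every $r\ge\lceil d/2\rceil$.*

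(ii) (Putinar [12], Lasserre [8]) *If $M$ is Archimedean, then (4) is feasible for large $r$ and $\rho_r^*\to f^*$.*

Waki's hypothesis $\deg f<2r$ holds here because $f$ is linear.

A *semiordering* of a field $F\supseteq\mathbb R$ is a set $S\subseteq F$ with

$$1\in S,\quad S+S\subseteq S,\quad z^2S\subseteq S\ \ (z\in F),\quad S\cup-S=F,\quad S\cap-S=\{0\}.$$

It orders $F$ totally as a real vector space, but it need not be closed under products. Put

$$O=\{z\in F\mid N\pm z\in S\text{ for some }N\in\mathbb N\},\qquad \lambda(z)=\sup\{c\in\mathbb R\mid z-c\in S\}\quad(z\in O).$$

The next lemma is known [11, Chapter 5]. Its short proof is recalled in Appendix A.

**Lemma 2.2.** (i) *For every semiordering, $O$ is a valuation ring of $F$. The map $\lambda:O\to\mathbb R$ is an $\mathbb R$-algebra homomorphism, its kernel is the maximal ideal, and $\lambda\ge0$ on $S\cap O$.*

(ii) *If $M$ is not Archimedean, there are $F$, $S$ and $\xi\in F^n$ such that $f_j(\xi)\in S$ for all $j$ and $\xi_i\notin O$ for some $i$.*

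Put $\alpha_2=1/2$. For $s\ge3$ put

$$\alpha_s=\frac{\zeta}{s(1-e^{-\zeta})^{s-1}},\qquad\text{where }\zeta>0\text{ solves }\ s=\frac{\zeta(e^\zeta-1)}{e^\zeta-1-\zeta}.$$

Then $\alpha_3=0.917\ldots$, $\alpha_4=0.976\ldots$, and $\alpha_s<1$ for all $s$.

**Theorem 2.3.** (Fountoulakis and Panagiotou [4, Theorem 1.1]; see also [3], and [7] for $s=2$) *Let $s\ge2$. A family of $\lfloor cn\rfloor$ independent uniform $s$-subsets of $[n]$ w.h.p. has an SDR if $c<\alpha_s$, and w.h.p. has none if $c>\alpha_s$.*

## 3. Criteria for weak infeasibility and for convergence

A finite family of polynomials is *solvable* if all its members are positive at some common real point. It is *one-signed* if it or its negative is solvable. A family of affine functions is *spanning* if, for some $C\subseteq[n]$, the nonnegative combinations of some subfamily are exactly the affine functions of $(x_i)_{i\in C}$.

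For $A\subseteq Z\subseteq[n]$ with $\#A=d-1$, define the *link*

$$L(A,Z):=(\partial_Af_j\mid E_j\cap Z=A).$$

It is a family of affine functions of the variables outside $Z$.

**Theorem 3.1.** *Assume that there is $a\in[n]$ such that $L(A,A)$ is solvable for every $(d-1)$-set $A\ni a$. Then $\sigma\cdot(f-\rho)\notin M$ for all $\rho\in\mathbb R$ and all nonzero $\sigma\in\Sigma$. In particular, all the relaxations (4) are weakly infeasible.*

Call a family $(g_j)$ of nonzero polynomials *anisotropic* if $\sum\sigma_jg_j=0$ with $\sigma_j\in\Sigma$ forces all $\sigma_j=0$. This property survives deleting members, repeating members, and multiplying all members by one nonzero polynomial. For $U\subseteq[n]$, let $\deg_Ug$ be the total degree of $g$ in $(x_i)_{i\in U}$, and let $\operatorname{in}_Ug$ be the sum of the terms attaining it. We use the classical residue form argument from the theory of quadratic forms; compare [6, 11].

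**Lemma 3.2.** (i) *A one-signed family is anisotropic.*

(ii) *Divide the polynomials $\operatorname{in}_Ug_j$ into an even and an odd family according to the parity of $\deg_Ug_j$. If both are anisotropic, so is $(g_j)$.*

*Proof.* In (i), every $\sigma_j$ must vanish on a nonempty open set. For (ii), if $0\ne\sigma\in\Sigma$, then $\deg_U\sigma$ is even and $0\ne\operatorname{in}_U\sigma\in\Sigma$. Hence the summands of largest $\deg_U$ in a nontrivial relation $\sum\sigma_jg_j=0$ give a nontrivial relation within one of the two families. □

*Proof of Theorem 3.1:* For $A\ni a$ with $\#A\le d-1$, let $G_A$ consist of $1$ and the $\partial_Af_j$ with $E_j\supseteq A$. We show by downward induction on $\#A$ that $G_A$ is anisotropic. If $\#A=d-1$, it is solvable by assumption.

Let $\#A\le d-2$ and $b\notin A$. The member $\partial_Af_j$ involves $x_b$ exactly when $b\in E_j$, and then

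$$\operatorname{in}_{\{b\}}\partial_Af_j=x_b\,\partial_{A\cup\{b\}}f_j.$$

By induction and Lemma 3.2(ii), a subfamily of $G_A$ is anisotropic if it becomes so after deleting the members that involve $x_b$. Deleting these for each $b\notin A$ in turn leaves only the member $1$. This completes the induction.

Now apply Lemma 3.2(ii) with $U=\{a\}$ to $(1,\rho-f,f_1,\dots,f_m)$. The members of the even family equal 1 at the origin, and the odd family is $x_aG_{\{a\}}$. Thus the whole family is anisotropic, which is the first assertion. Theorem 2.1(i) gives the second. □

**Example 3.3.** The same argument explains POP (1). Split the family $(1,\ \rho+x+y,\ x-0.5,\ y-0.5,\ 0.5-xy)$ by degree in $x$. The even family $(1,\ y-0.5)$ is positive at $(1,1)$, and the odd family $(x,\ x,\ -xy)$ is positive at $(1,-1)$. A common positive point would give a feasible ray. Two different points are already enough to make every relaxation infeasible.

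The next theorem goes in the opposite direction.

**Theorem 3.4.** *Assume that $M$ is not Archimedean. Then there are a set $T\subseteq[n]$ with $\#T\le d-2$, a sign $\kappa\in\{\pm1\}$, and a vector $u\in\mathbb R^n$ whose support $U$ is disjoint from $T$, such that one of the following holds.*

(A) *$T\ne\emptyset$, and $\kappa\,\partial_Tf_j(u)\ge0$ for all $j$.*

(B) *The set $Z=T\cup U$ has at least $d-1$ elements, $\kappa\,\partial_T\tilde f_j(u)\ge0$ for all $j$, and no link $L(A,Z)$ with $T\subseteq A\subseteq Z$ is spanning.*

*If $d=2$, one can take $\kappa=1$.*

*Proof.* Take $F,S,\xi$ from Lemma 2.2(ii). Let $t$ be the largest of the elements $\pm\xi^B$, $\#B\le d$, in the order given by $S$. Then $t$ exceeds every real number. The set $S'=\{z\mid tz\in S\}$ is again a semiordering. From now on, $O$ and $\lambda$ are those of $S'$. By construction,

$$\xi^B/t\in O\quad(\#B\le d),\qquad\lambda(1/t)=0,\qquad f_j(\xi)/t\in S'.\tag{5}$$

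Write $z\preceq z'$ if $z\in z'O$. Since $O$ is a valuation ring, this is a total preorder compatible with products. Let $\prec$ be its strict part and $\asymp$ its equivalence relation.

Arrange $\xi_1,\dots,\xi_n$ and $d$ copies of 1 in a list $y_1\succeq y_2\succeq\cdots$. The elements $\xi^B$ with $\#B\le d$ are the products of $d$ entries of this list. So (5) and the choice of $t$ give

$$t\asymp y_1\cdots y_d,\qquad y_1\succ1,\qquad y_d\succeq1.$$

Put $y=y_{d-1}$ and $T=\{i\mid\xi_i\succ y\}$, so that $\#T\le d-2$. Set $u_i=0$ for $i\in T$.

*Case 1: $y\asymp1$.* Then $T\ne\emptyset$ and $t\asymp\xi^T$. Put $u_i=\lambda(\xi_i)$ for $i\notin T$, and $\gamma=\lambda(\xi^T/t)\ne0$. We have $\lambda(\xi^B/t)=\gamma u^{B\setminus T}$ if $B\supseteq T$, and $\lambda(\xi^B/t)=0$ otherwise. Hence

$$0\le\lambda(f_j(\xi)/t)=\gamma\,\partial_Tf_j(u),$$

and (A) holds with $\kappa$ the sign of $\gamma$.

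*Case 2: $y\succ1$.* Put $u_i=\lambda(\xi_i/y)$ for $i\notin T$. Then $Z=\{i\mid\xi_i\succeq y\}$ has at least $d-1$ elements. If $\#Z=d-1$, all $\partial_T\tilde f_j(u)$ vanish, and we take $\kappa=1$. If $\#Z\ge d$, then $t\asymp\xi^Ty^{d-\#T}$. With $\gamma=\lambda(\xi^Ty^{d-\#T}/t)\ne0$, we have $\lambda(\xi^B/t)=\gamma u^{B\setminus T}$ if $B\supseteq T$ and $\#B=d$, and $\lambda(\xi^B/t)=0$ otherwise. Hence $\gamma\,\partial_T\tilde f_j(u)\ge0$, and we let $\kappa$ be the sign of $\gamma$. For $d=2$ this sign is positive, since $y^2/t\in S'$.

It remains to treat the links in Case 2. Suppose that $L(A,Z)$ is spanning, where $T\subseteq A\subseteq Z$. Let $(\partial_Af_j)_{j\in J}$ and $C$ be as in the definition. Since the coefficients in (2) are nonzero, $C=\bigcup_{j\in J}E_j\setminus A$. In particular $C\cap Z=\emptyset$.

Choose $\ell\in\{1\}\cup\{x_i\mid i\in C\}$ so that $w=\ell(\xi)$ is $\preceq$-largest, and put $z=t/\xi^A$. Since $\xi^A\asymp y_1\cdots y_{d-1}$, we have $z\asymp y_d$. The entry $w$ of the list is strictly below $y_{d-1}$. Therefore

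$$1\preceq w\preceq z\preceq y,\qquad w\prec y.$$

Put $\theta=w/z$ and $\eta=w^2/(zy)=\theta\cdot(w/y)$. Both lie in $O$, and $\lambda(\eta)=0$.

Let $j\in J$. The terms of $f_j$ divisible by $x^A$ add up to $x^A\partial_Af_j$. Any other monomial $x^B$ of $f_j$ has $h:=\#(A\setminus B)\ge1$, $B\setminus A\subseteq C$ and $\#(B\setminus A)\le h+1$. Thus

$$\frac{\xi^B}{t}=\frac{\xi^{B\setminus A}}{z\,\xi^{A\setminus B}}\preceq\frac{w^{h+1}}{zy^h}\preceq\eta.$$

So $f_j(\xi)/t\in\partial_Af_j(\xi)/z+\eta O$. Both $\ell$ and $-\ell$ are nonnegative combinations of the $\partial_Af_j$, $j\in J$. By (5), there are $\omega_+,\omega_-\in O$ with

$$\theta+\eta\,\omega_+\in S',\qquad-\theta+\eta\,\omega_-\in S'.\tag{6}$$

Multiply (6) by the square $\theta^{-2}$. Since $\eta/\theta^2=z/y\in O$, we get $N\pm\theta^{-1}\in S'$ for large $N$. Hence $\theta$ is a unit of $O$, and $\lambda(\theta)\ne0$. But applying $\lambda$ to (6) gives $\pm\lambda(\theta)\ge0$. This contradiction proves (B). □

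For generic coefficients, the conditions on links in the two theorems are related as follows. Let $V_1,\dots,V_N\subseteq[n]$ be nonempty, and let

$$\ell_j=b_j+\sum_{i\in V_j}a_{ji}x_i\qquad(j=1,\dots,N).\tag{7}$$

Expanding determinants shows that, for almost all values of their entries, vectors with prescribed supports are linearly independent exactly when the supports have an SDR.

**Lemma 3.5.** *For almost all coefficients, the family (7) is one-signed or spanning.*

*Proof.* Suppose it is not one-signed. Then the linear forms $b_jx_0+\sum_ia_{ji}x_i$ are not all positive at any point, since such a point could be moved to have $x_0\ne0$. By Gordan's theorem, $\sum_{j\in J}\mu_j\ell_j=0$ for some nonempty $J$ and $\mu_j>0$. Choose $J$ minimal.

Every proper subfamily of $(\ell_j)_{j\in J}$ is linearly independent, since otherwise adding a multiple of its relation would shrink $J$. So the span has dimension $\#J-1$. It equals the set of nonnegative combinations because all $\mu_j>0$.

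Put $C=\bigcup_{j\in J}V_j$. The sets $V_j\cup\{0\}$, $j\in J$, have no SDR, while each proper subfamily has one. Hall's theorem gives $\#C+1\le\#J-1$. Hence the span consists of all affine functions of $(x_i)_{i\in C}$. □

For bilinear constraints we obtain a necessary and sufficient condition.

**Corollary 3.6.** *Let $d=2$ and fix $E_1,\dots,E_m$. For almost all coefficients in (2), $M$ is not Archimedean if and only if there is $u\ne0$, with support $U$, such that $\tilde f_j(u)\ge0$ for all $j$ and $L(\{a\},U)$ is one-signed for all $a\in U$.*

*Proof.* Necessity follows from Theorem 3.4 and Lemma 3.5.

For sufficiency, let $J_U=\{j\mid\#(E_j\cap U)\ge2\}$, and choose a 2-set $B_j\subseteq E_j\cap U$ for each $j\in J_U$. For $J\subseteq J_U$, consider the map

$$u\mapsto\big(\tilde f_j(u)/u^{B_j}-c_{j,B_j}\big)_{j\in J}$$

on vectors with support $U$. It does not depend on the $c_{j,B_j}$. By Sard's theorem we may assume, for all $U$ and $J$, that $(-c_{j,B_j})_{j\in J}$ is a regular value. Taking $J=\{j\in J_U\mid\tilde f_j(u)=0\}$, we can then perturb $u$, keeping its support, so that $\tilde f_j(u)>0$ for all $j\in J_U$.

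Apply Lemma 3.2(ii) with this $U$ to $(1,\sum_ix_i^2-N,f_1,\dots,f_m)$. The even family is positive at $u$. The odd family is the union of the families $x_aL(\{a\},U)$, $a\in U$. It is anisotropic, by Lemma 3.2 applied with each singleton $\{a\}$ in turn. Thus $N-\sum_ix_i^2\notin M$ for every $N$. □

## 4. The threshold for random POPs

Fix $2\le d\le k$. Choose $E_1,\dots,E_m$ as independent uniform $k$-subsets of $[n]$, and choose the $c_{j,B}$ as independent standard normal variables. Put $s=k-d+1$ and

$$m^*:=\begin{cases}\sqrt{2n^3\log n}&\text{if }k=d=2,\\[2pt]2\alpha_s\dfrac{s!}{k!}\,n^d&\text{if }k>d.\end{cases}$$

**Theorem 4.1.** *Assume that $k>d$ or $k=d=2$, and fix $0<\epsilon<1$. There is $C=C(k)$ such that the following hold for the random POP (3).*

(a) *If $m\ge Cn\log n$, then w.h.p. $K\subseteq[-1,1]^n$. Thus $K$ is compact and full-dimensional.*

(b) *Assume also that $d=2$ or $s(s-1)\ge d$. If $m\le(1-\epsilon)m^*$, then w.h.p. the relaxations (4) are weakly infeasible for all $r\ge\lceil d/2\rceil$.*

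(c) *If $m\ge(1+\epsilon)m^*$, then w.h.p. $M$ is Archimedean, and so $\rho_r^*\to f^*$.*

We need two auxiliary lemmas, for which we claim no novelty. The first is the symmetry argument of Wendel [16] and Cover [2], combined with Zaslavsky's formula. The second adds tail bounds to Theorem 2.3 and is proved in Appendix B.

**Lemma 4.2.** *Let the coefficients in (7) be independent standard normal variables. Keep each $V_j$ independently with probability $1/2$. The probability that (7) is solvable equals the probability that the kept sets have an SDR.*

*Proof.* By [17], the hyperplanes $\ell_j=0$ cut $\mathbb R^n$ into $\sum_J(-1)^{\#J-\operatorname{rank}J}$ regions. Here $J$ runs over the subfamilies with nonempty intersection, including the empty one, and $\operatorname{rank}J$ is the rank of their normal vectors. Since the $b_j$ are generic, these are almost surely the subfamilies with independent normals. So the number of regions is the number of $J$ for which $(V_j)_{j\in J}$ has an SDR. Each region realizes a different sign pattern, and by symmetry all $2^N$ patterns are equally likely to be realized. □

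**Lemma 4.3.** *Let $s\ge2$, and let $P$ be the probability that $\lfloor cn\rfloor$ independent uniform $s$-subsets of $[n]$ have an SDR. If $c>\alpha_s$, then $P\le e^{-\Omega(n)}$. If $c<\alpha_s$ and $s\ge3$, then $1-P=O(n^{1+s-s^2})$.*

*Proof of Theorem 4.1:* (a) Fix a set $U$ of size $v\ge1$ and signs $\tau\in\{\pm1\}^U$. Suppose that a constraint $f_j$ has $E_j\cap U\ne\emptyset$, that $c_{j,B}\tau^B<-2$ whenever $B\subseteq U$, and that $|c_{j,B}|<2^{-k}$ for all other $B$.

Let $x$ satisfy $\tau_ix_i>1$ on $U$ and $|x_i|\le1$ elsewhere. Let $W>1$ be the largest $|x^B|$ with $B\subseteq E_j\cap U$ and $\#B\le d$. Every monomial of $f_j$ has absolute value at most $W$ at $x$. Hence $f_j(x)\le1-2W+W<0$.

Each constraint has the stated property with probability at least $\pi_0v/n$, where $\pi_0=\pi_0(k)>0$. Therefore

$$\Pr(K\not\subseteq[-1,1]^n)\le\sum_{v\ge1}(2n)^ve^{-\pi_0mv/n},$$

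which tends to 0 if $C=2/\pi_0$.

*Reduction for (b) and (c).* The hypothesis of Theorem 3.1 survives deleting constraints, and the Archimedean property survives adding them. After halving $\epsilon$, we may therefore let the number of constraints be Poisson, with mean $m=(1-\epsilon)m^*$ in (b) and $m=(1+\epsilon)m^*$ in (c). The $k$-sets then carry independent Poisson numbers of constraints, each with mean $p=m/\binom nk$.

Let $A\subseteq Z$ with $\#A=d-1$ and $\#Z\le n^{2/3}+d$, and put $n'=n-\#Z$. The link $L(A,Z)$ has the form (7), with independent uniform $s$-subsets $V_j$ of $[n]\setminus Z$. After thinning as in Lemma 4.2, each $s$-subset occurs a Poisson number of times with mean $p/2$. The estimates below are uniform in $A$ and $Z$.

If $k>d$, the total number of kept sets is Poisson with mean

$$\frac p2\binom{n'}s=(1\mp\epsilon+o(1))\,\alpha_sn',\tag{8}$$

with the upper sign in (b). It differs from its mean by more than $\epsilon\alpha_sn/2$ with probability $e^{-\Omega(n)}$.

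If $k=d=2$, the kept sets are singletons, and they have an SDR exactly when they are distinct. Put $q=e^{-p/2}(1+p/2)$. Since $\log q\sim-p^2/8$ and $p\sim2m/n^2$,

$$\Pr(L(A,Z)\text{ is solvable})=q^{n'}=n^{-(1\mp\epsilon)^2+o(1)}.\tag{9}$$

(b) We verify the hypothesis of Theorem 3.1. If $k>d=2$, then $L(\{1\},\{1\})$ is solvable w.h.p., by (8), Lemma 4.2 and Theorem 2.3.

If $d\ge3$, our assumption forces $s\ge3$. There are at most $n^{d-2}$ sets $A\ni1$ of size $d-1$. By (8) and Lemmas 4.2 and 4.3, the probability that some $L(A,A)$ among these is not solvable is $O(n^{d-1-s(s-1)})=O(1/n)$.

If $k=d=2$, let $Y$ count the indices $a$ for which $L(\{a\},\{a\})$ is solvable. By (9), $\mathbb EY=nq^{n-1}\to\infty$. If distinct $a,b$ are both counted, then the independent links $L(\{a\},\{a,b\})$ and $L(\{b\},\{a,b\})$ are solvable. This has probability $q^{2(n-2)}$. Hence $\mathbb EY^2\le\mathbb EY+q^{-2}(\mathbb EY)^2$. Since $q\to1$, Chebyshev's inequality gives $Y>0$ w.h.p.

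(c) We show that w.h.p. neither alternative of Theorem 3.4 occurs.

*Alternative (A).* Here $d\ge3$, so $m=\Theta(n^d)$. Fix $T$, $\kappa$ and $\tau\in\{\pm1\}^n$. Consider a constraint with $E_j\supseteq T$ whose coefficients satisfy

$$\kappa\,c_{j,B}\,\tau^{B\setminus T}<0\quad\text{whenever }B\supseteq T.\tag{10}$$

It has $\kappa\,\partial_Tf_j(u)<0$ whenever $\tau_iu_i\ge0$ for all $i$. Condition (10) has probability at least $2^{-2^k}$. So the number of such constraints is Poisson with mean $\Omega(mn^{-\#T})=\Omega(n^2)$. There are $e^{O(n)}$ choices of $(T,\kappa,\tau)$, and a union bound excludes (A).

*Alternative (B) with $v:=\#U\ge n^{2/3}$.* Fix $T$, $\kappa$, $U$ and the signs $\tau$ of $u$ on $U$, and put $\tau_i=1$ elsewhere. A constraint with $E_j\supseteq T$, $\#(E_j\cap U)\ge d-\#T$ and (10) has $\kappa\,\partial_T\tilde f_j(u)<0$. There are $\Omega(v^{d-\#T}n^{k-d})$ possible sets $E_j$. Since $d-\#T\ge2$ and $m\ge n^{d-1/2}$ for large $n$, the number of such constraints is Poisson with mean

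$$\Omega(mv^2n^{-d})=\Omega(vn^{1/6}).$$

For each $v$ there are at most $2n^d(2n)^v$ choices. A union bound excludes this case.

*Alternative (B) with $v<n^{2/3}$.* By Lemma 3.5, the links in (B) are almost surely one-signed. By symmetry, a link is at most twice as likely to be one-signed as to be solvable.

If $k>d$, this probability is $e^{-\Omega(n)}$, by (8) and Lemmas 4.2 and 4.3. There are only $e^{o(n)}$ pairs $(A,Z)$ to consider, so this case is excluded.

If $k=d=2$, then $Z=U\ne\emptyset$, and the $v$ links $L(\{a\},U)$, $a\in U$, are independent. By (9), each is one-signed with probability at most $n^{-1-\epsilon}$ for large $n$. The total probability is at most $\sum_{v\ge1}n^vn^{-(1+\epsilon)v}=o(1)$.

Thus $M$ is Archimedean w.h.p., and Theorem 2.1(ii) completes the proof. □

**Remark 4.4.** POP (1) has lower bounds on its variables. Theorem 4.1 remains true if all the bounds $x_i+1\ge0$ are added to (3). Parts (a) and (c) are monotone. In the last step of the proof of Theorem 3.1, the bound on $x_a$ only repeats the member $x_a$ of the odd family, and the other bounds equal 1 at the origin.

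**Remark 4.5.** Part (c) is in general not explained by the first relaxation. Let $d=2$ and $k\ge6$, so that $m^*<n^2/3$. For $m\le0.45n^2$, the relaxation of order 1 is still infeasible w.h.p.

Indeed, in a feasible solution $\sigma_0$ has no terms $x_i^2$, so it is constant. The $\tilde f_j$ are then linearly dependent. Now choose three disjoint pairs at random in each $E_j$. This gives a uniform 3-subset of the $\binom n2$ pairs, conditioned on an event of probability $1-o(1)$. Since $0.9<\alpha_3$, rejection sampling and Theorem 2.3 show that these 3-subsets w.h.p. have an SDR. In that case the $\tilde f_j$ are almost surely independent.

## 5. Discussions

**5.1. Test problems.** Theorem 4.1 gives a way to generate weakly infeasible SDPs from compact POPs: sample the constraints (2) with $m$ between $Cn\log n$ and $(1-\epsilon)m^*$. For $d=2$, one strictly feasible point of one system of linear inequalities certifies weak infeasibility at all orders. This certificate, like the conditions used in the proof of (a), is open in the coefficients. Sufficiently fine rounding therefore gives rational instances. By Theorem 3.1, sum of squares denominators do not restore feasibility. A redundant ball constraint restores it, and so do the products of the constraints [13]. Our results are asymptotic, and we have not tested solvers on these instances.

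**5.2. Remaining cases.** For bilinear constraints the threshold is now known for every fixed $k$. For $d\ge3$ we have not treated $k=d$, and when $k>d$ and $s(s-1)<d$ we have proved only that $m^*$ is an upper bound. In that range small unsolvable subsystems of links defeat the union bound in (b), and we do not know whether they lower the threshold. Finally, the proof of (c) gives no bound on the first feasible order. It would be interesting to know how that order grows with $n$ just above $m^*$.

## Appendix A. A Proof of Lemma 2.2

(i) Use the order given by $S$. The set $O$ is a real vector space containing $\mathbb R$. The map $\lambda$ is linear, fixes $\mathbb R$, and is nonnegative on $S\cap O$. For real $c>0$, the identity

$$2c(c^2-z^2)=(c+z)^2(c-z)+(c-z)^2(c+z)$$

shows that $-c\le z\le c$ implies $0\le z^2\le c^2$. So $O$ is closed under squaring and $\lambda((z-\lambda(z))^2)=0$, that is, $\lambda(z^2)=\lambda(z)^2$. By polarization, $O$ is a ring and $\lambda$ is multiplicative.

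The set $S\setminus\{0\}$ is closed under inversion, because $1/z=z/z^2$. If $z>c>0$, then $z/(z-c)=1+c/(z-c)\in S$. Its inverse $1-c/z$ also lies in $S$, so $0<1/z\le1/c$. Applying this to $\pm z$, we get $1/z\in O$ whenever $z\notin O$ or $\lambda(z)\ne0$. This proves (i).

(ii) Let $M'$ be the union over $N$ of the increasing quadratic modules $M+\Sigma\cdot(\sum_ix_i^2-N)$. Suppose that $-1\in M'$. Then some $g\in M$ is negative outside a ball. By Schmüdgen's theorem [13], $\Sigma+\Sigma g$ contains every polynomial positive on the compact set $\{g\ge0\}$. So $M$ is Archimedean, contrary to assumption.

Hence $M'$ lies in a quadratic module $Q$ that is maximal subject to $-1\notin Q$. For such a module, $Q\cup-Q=\mathbb R[x]$ and $\mathfrak p=Q\cap-Q$ is a prime ideal [11, Section 5.1]. Let $F$ be the fraction field of $\mathbb R[x]/\mathfrak p$ and let $\xi$ be the image of $x$. Then

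$$S=\{g(\xi)/h(\xi)^2\mid g\in Q,\ h\notin\mathfrak p\}$$

is a semiordering containing every $f_j(\xi)$. Since $\sum_i\xi_i^2\notin O$ and $O$ is a ring, some $\xi_i\notin O$. □

## Appendix B. A Proof of Lemma 4.3

By monotonicity we may assume $c<1$. Among $N\le n$ random $s$-sets, let $\nu_N(W)$ count those contained in $W\subseteq[n]$. By Hall's theorem, an SDR exists exactly when $\nu_N(W)\le\#W$ for all $W$. Fix $c'$ strictly between $c$ and $\alpha_s$. We omit integer parts.

If $s\ge3$, put $\delta=e^{-3}$. The probability that some $W$ with $\#W\le\delta n$ violates Hall's condition is at most

$$\sum_{s\le v\le\delta n}\binom nv\binom n{v+1}\Big(\frac vn\Big)^{s(v+1)}\le\sum_{s\le v\le\delta n}e^{2v+1}\Big(\frac vn\Big)^{s^2-s-1}\delta^{v-s}=O(n^{1+s-s^2}).\tag{11}$$

If $s=2$, only $c>1/2$ is at issue. Choose $\delta>0$ so that a random multigraph with $c'n$ edges w.h.p. has a component with at least $\delta n$ vertices [7].

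Let $X_N=\max\{\nu_N(W)-\#W\mid\#W\ge\delta n\}$. Changing one random set changes $X_N$ by at most 1. The bounded differences inequality [7] gives

$$\Pr(|X_N-\mathbb EX_N|\ge\beta n)\le2e^{-\beta^2n/2}\qquad(\beta>0).\tag{12}$$

For large $n$, a new random set lies in a maximizing $W$ with probability at least $\delta^s/2$. Hence

$$\mathbb EX_{N+1}\ge\mathbb EX_N+\delta^s/2.\tag{13}$$

Let $c>\alpha_s$. Then $X_{c'n}\ge-1$ w.h.p. For $s\ge3$ this follows from Theorem 2.3 and (11), and for $s=2$ from the choice of $\delta$. By (12), $\mathbb EX_{c'n}\ge-o(n)$. By (13), $\mathbb EX_{cn}=\Omega(n)$. Using (12) again, $P\le\Pr(X_{cn}\le0)\le e^{-\Omega(n)}$.

Let $c<\alpha_s$ and $s\ge3$. Then $X_{c'n}\le0$ w.h.p. by Theorem 2.3, so $\mathbb EX_{c'n}\le o(n)$. By (13), $\mathbb EX_{cn}\le-\Omega(n)$, and (12) gives $\Pr(X_{cn}>0)\le e^{-\Omega(n)}$. Together with (11), this proves the lemma. □
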